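\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\Osh}{\widehat{\Omega}^{\mathrm{sh}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Trans-Screen: Minimax Transfer Learning of a\\ Precision Matrix from Many Small Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a $d\times d$ target precision matrix from $n_0$ target observations and $K$ source samples, with $N$ observations in all. The matrices have $s$ nonzero entries in common, and each has at most $h$ of its own. The Trans-Glasso estimator of Zhao, Ma and Kolar has squared Frobenius error of order $(s/N+h/n_0+Kh/N)\log d$, and the last term has no matching lower bound. We show that this term is not optimal and that it cannot simply be deleted: the correct dependence on the number of sources is $\sqrt K$. Our polynomial-time estimator, Trans-Screen, replaces it by $h\sqrt{K\log d}/N$ plus a second-order remainder. It needs order $h\log d$ observations per study in place of $h^2\log d$. For Gaussian sources of equal size we determine the minimax rate up to constants. For arbitrary sizes we determine it up to one logarithm, in terms of an effective sample size that discounts small sources. Both statements hold whenever the remainder is negligible, for instance under the sample size condition of Trans-Glasso with $K\le s$. They also hold when each study has at least a constant multiple of $d$ observations.
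\end{abstract}

\section{Introduction}

The precision matrix of a Gaussian vector encodes its conditional independence graph, and estimating it well takes many observations. It is therefore natural to borrow data from related studies. \citet{zmk} proposed a simple model for this. A target study has $n_0$ observations and $K$ source studies have $n_1,\dots,n_K$. Their precision matrices share $s$ nonzero entries, and each has at most $h$ further ones. Write $N=\sum_{k=0}^K n_k$ and $\bar n=N/(K+1)$. If every $n_k\gg h^2\log d$, their estimator Trans-Glasso has squared Frobenius error of order
\begin{equation}\label{eq:old}
\frac{s\log d}{N}+\frac{h\log d}{n_0}+\frac{h\log d}{\bar n}.
\end{equation}
Their lower bound consists of the first two terms, so the bounds agree when $\bar n\ge n_0$. They do not agree when the auxiliary data are spread over many small sources. There the last term of \eqref{eq:old} dominates, and it does not decrease as sources are added.

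We show that in this regime the optimal rate can lie strictly between the two expressions. Suppose that the data are Gaussian and every source has $n$ observations. Under the conditions of Theorem~\ref{thm:balanced}, the minimax risk is of order
\begin{equation}\label{eq:new}
\frac{s\log d}{N}+\frac{h\log d}{n_0}+\min\left\{\frac{h\sqrt{\Lambda}}{n\sqrt K},\ \frac{s\Lambda}{n_0}\right\},
\end{equation}
where $\Lambda\in[1,\log d]$ is explicit. Thus the cost of heterogeneity decays like $K^{-1/2}$. For sources of arbitrary sizes, the rate is $s\log d/N_\star+h\log d/n_0$ up to one logarithm, where $N_\star\in[n_0,N]$ solves a fixed-point equation (Theorem~\ref{thm:general}). The upper bounds are attained in polynomial time, and the main one holds for sub-Gaussian data (Theorem~\ref{thm:main}).

The square root has a short explanation. A shared entry equal to $a$ has the same average over the sources as an unshared entry that equals $a/\epsilon$ in a fraction $\epsilon$ of them. The mean squares, however, are $a^2$ and $a^2/\epsilon$, and a mean square can be estimated to accuracy $1/(n\sqrt K)$. The two cases can therefore be confused only when $a^2\lesssim\epsilon/(n\sqrt K)$. At most $h/\epsilon$ entries are of the second kind, so the total error is $h/(n\sqrt K)$.

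\subsection{Related Work}

\paragraph{Precision matrix estimation.} For a single study, see \citet{rothman} and \citet{clz}. We use the one-step debiasing formula of \citet{jvdg}. For several studies, \citet{sunxia} aggregate and threshold debiased local estimators in order to estimate all the matrices, and \citet{rkfl} test whether an edge is absent from all the networks with a chi-type statistic. Testing homogeneity across studies with a quadratic statistic goes back at least to \citet{cochran}. Our screening step draws on these ideas.

\paragraph{Transfer learning.} \citet{lcl} measure similarity of Gaussian graphical models through a divergence matrix, and \citet{rzw} treat tensor data. \citet{yzr} allow similarity to vary from entry to entry. Their theory assumes that every source is at least as large as the target and that incompatible entries are well separated, which excludes the regime studied here. The closest work is \citet{zmk}. We adopt their model and, with one constant changed, their multi-task program. We know of no bound for this model that improves on \eqref{eq:old}.

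\paragraph{Sparse heterogeneity.} Sparse differences between regression tasks were studied by \citet{bastani}, \citet{msb} and \citet{molar}. The last two papers form a robust coordinatewise center and shrink each task's estimate toward it, and our last step is the same shrinkage. In those models a task may deviate on any coordinate. In the model of \citet{zmk} the deviations avoid the shared support, and our $\sqrt K$ upper bound relies on this.

\subsection{Organization and Notation}

Section~\ref{sec:setup} states the model, Sections~\ref{sec:alg} and~\ref{sec:practice} describe the estimator, and Section~\ref{sec:theory} gives the results. All proofs are in the appendix.

\paragraph{Notation.} For a matrix $A$, $|A|_0$ is the number of nonzero entries, $|A|_1$ and $|A|_\infty$ are entrywise norms, and $\|A\|_2$ and $\|A\|_\F$ are the spectral and Frobenius norms. A position in a matrix is written $e=(i,j)$. For a random variable, $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Sums over $k$ run from $0$ to $K$ unless indicated. We put $\alpha_k=n_k/N$ and $n_{\min}=\min_{0\le k\le K}n_k$. For a failure probability $\delta\in(0,1]$ we put
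\[
L=\log\bigl(2(K+2)d^2/\delta\bigr).
\]
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the number $M$ below and, from Section~\ref{sec:lower} on, the exponent $\kappa$ introduced there.

\section{Problem Setup}\label{sec:setup}

Let $K\ge1$. For $0\le k\le K$ we observe $n_k$ i.i.d.\ copies of a centered vector $\mathbf x^{(k)}\in\mathbb R^d$ with covariance $\Sigma^{(k)}$ and precision matrix $\Omega^{(k)}$. The samples are independent, and the goal is to estimate $\Omega^{(0)}$.

\begin{assump}\label{as:structure}
For each $k$, $\Omega^{(k)}=\Omega^\star+\Gamma^{(k)}$, where $\Omega^\star$ and $\Gamma^{(k)}$ have disjoint supports, $|\Omega^\star|_0\le s$ and $|\Gamma^{(k)}|_0\le h$. Here $1\le h\le s$.
\end{assump}

\begin{assump}\label{as:bounded}
For a constant $M>1$ and all $k,l$, we have $\|\Omega^{(k)}\|_2\le M$, $|\Sigma^{(k)}|_\infty\le M$ and $\Omega^{(k)}\preceq M\Omega^{(l)}$.
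\end{assump}

\begin{assump}\label{as:tails}
For all $k$ and $u\in\mathbb R^d$, $\E\exp(u^\top\mathbf x^{(k)})\le\exp(Mu^\top\Sigma^{(k)}u/2)$.
\end{assump}

Let $\mathcal P(s,h)$ be the set of tuples $(\Omega^{(k)})_{k=0}^K$ that satisfy Assumptions~\ref{as:structure} and~\ref{as:bounded}. For a suitable $M$ it contains the parameter space of \citet{zmk}, in which $\|\Omega^{(k)}\|_2\le M_\Omega$, $|\Sigma^{(k)}|_\infty\le M_\Sigma$ and $|\Gamma^{(k)}|_1\le M_\Gamma$ for constants $M_\Omega,M_\Sigma,M_\Gamma$. Indeed, Cauchy--Schwarz gives $u_j^2\le\Sigma^{(l)}_{jj}\,u^\top\Omega^{(l)}u$, so in that space
\[
u^\top(\Omega^{(k)}-\Omega^{(l)})u\le2M_\Gamma\|u\|_\infty^2\le2M_\Gamma M_\Sigma\,u^\top\Omega^{(l)}u .
\]
Assumption~\ref{as:bounded} also holds whenever the spectra are bounded away from $0$ and $\infty$, however large $|\Gamma^{(k)}|_1$ is.

Assumption~\ref{as:tails} holds for Gaussian data. It is stronger than the tail condition of \citet{zmk}, which concerns only multiples $u$ of the coordinate vectors. Their condition suffices for Theorem~\ref{thm:pilot}.

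\section{Trans-Screen Algorithm}\label{sec:alg}

Split sample $k$ into four parts of size $m_k=\lfloor n_k/4\rfloor$, with sample second moment matrices $\widehat\Sigma^{(k)}_0,\dots,\widehat\Sigma^{(k)}_3$. The first part gives an initial estimator for every study. The next two are used to decide which entries are shared, and the last is used only for tuning. Below, $C_1$ and $C_2$ are large constants.

\subsection{Initialization via Multi-Task Learning and Correction}

Put $\ell_k(\Theta)=\langle\widehat\Sigma^{(k)}_0,\Theta\rangle-\log\det\Theta$ and $\lambda=C_1\sqrt{L/N}$. Solve
\begin{equation}\label{eq:mt}
\min_{\Omega,\Gamma_0,\dots,\Gamma_K}\ \sum_k\alpha_k\ell_k(\Omega+\Gamma_k)+\lambda\Bigl(|\Omega|_1+2\sum_k\sqrt{\alpha_k}\,|\Gamma_k|_1\Bigr)
\quad\text{subject to }0\prec\Omega+\Gamma_k\preceq MI ,
\end{equation}
and let $\check\Omega^{(k)}$ be the fitted value of $\Omega+\Gamma_k$. These estimators are accurate on average over $k$. To make each one accurate, we refit study $k$ around every $\check\Omega^{(l)}$:
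\begin{equation}\label{eq:refit}
\widetilde\Omega^{(k,l)}=\argmin_{\Theta\succ0}\ \ell_k(\Theta)+\lambda_k|\Theta-\check\Omega^{(l)}|_1,\qquad\lambda_k=C_1\sqrt{L/n_k}.
\end{equation}
We then take a metric median over $l$, as in \citet{hsusabato}. We use the Riemannian metric $\varrho(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_\F$ on positive definite matrices \citep[Chapter~6]{bhatia}. Give candidate $\widetilde\Omega^{(k,l)}$ the weight $\alpha_l$. Around each candidate, find the smallest closed $\varrho$-ball that holds candidates of total weight more than $1/2$. Let $\widetilde\Omega^{(k)}$ be a candidate with the smallest such radius.

\subsection{Refinement via Debiasing and Screening}

For $j=1,2,3$ define
\begin{equation}\label{eq:debias}
T^{(k)}_j=2\widetilde\Omega^{(k)}-\widetilde\Omega^{(k)}\widehat\Sigma^{(k)}_j\widetilde\Omega^{(k)}.
\end{equation}
For Gaussian samples that are large compared with $d$, we may skip the initialization and use
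\begin{equation}\label{eq:wishart}
T^{(k)}_j=\frac{m_k-d-1}{m_k}\bigl(\widehat\Sigma^{(k)}_j\bigr)^{-1}.
\end{equation}

Given $\tau>0$, we discount the sources with fewer than $\tau$ observations:
\[
N_\tau=n_0+\sum_{k=1}^Kn_k\min\{1,n_k/\tau\},\qquad w_0=\frac{n_0}{N_\tau},\qquad w_k=\frac{n_k\min\{1,n_k/\tau\}}{N_\tau}\quad(k\ge1).
\]
Set the thresholds
\[
\sigma=C_2\sqrt{\frac L{N_\tau}},\qquad\sigma_0=C_2\sqrt{\frac L{n_0}},\qquad t=C_2\left(\sqrt{\frac L{\tau N_\tau}}+\frac L{N_\tau}\right).
\]
For each position $e$, compute a pooled mean and a heterogeneity statistic,
\[
\bar T_e=\sum_kw_kT^{(k)}_{1,e},\qquad H_e=\sum_kw_kT^{(k)}_{1,e}T^{(k)}_{2,e}-6\bar T_e^2-2\sigma^2 .
\]
We keep the pooled mean if it is large and the studies agree on it:
\begin{equation}\label{eq:screen}
\Osh_e=\bar T_e\,\one\{|\bar T_e|>2\sigma,\ H_e\le t\}.
\end{equation}
The Trans-Screen estimator $\widehat\Omega_\tau$ corrects this value with the target data:
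\begin{equation}\label{eq:final}
\widehat\Omega_{\tau,e}=\text{the point of }\bigl[T^{(0)}_{1,e}-\sigma_0,\ T^{(0)}_{1,e}+\sigma_0\bigr]\text{ nearest to }\Osh_e .
\end{equation}

\section{Implementation in Practice}\label{sec:practice}

\subsection{Optimization}

Problems \eqref{eq:mt} and \eqref{eq:refit} are convex, and there are $1+(K+1)^2$ of them. All other steps are explicit. One may project $\widehat\Omega_\tau$ onto the convex set $\{0\preceq\Theta\preceq MI\}$, which does not increase its Frobenius error.

\subsection{Hyperparameter Selection}

The function $\tau\mapsto N_\tau$ is continuous and nonincreasing, $\tau\mapsto\tau N_\tau$ is increasing, and
\begin{equation}\label{eq:loss}
N-N_\tau=\sum_{k=1}^Kn_k(1-n_k/\tau)_+\le K\tau/4 .
\end{equation}
The default $\tau=\bar n$ thus gives $N_\tau\ge3N/4$, and it uses neither $s$ nor $h$.

The best choice is the unique solution $\tau_\star$ of $s^2L\tau=h^2N_\tau$. We call $N_\star=N_{\tau_\star}$ the \emph{effective sample size}. By definition and by \eqref{eq:loss},
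\begin{equation}\label{eq:Nstar}
N_\star=n_0+\sum_{k=1}^Kn_k\min\left\{1,\frac{s^2L\,n_k}{h^2N_\star}\right\},\qquad1\le\frac N{N_\star}\le1+\frac{Kh^2}{4s^2L}.
\end{equation}
When $s/h$ is unknown, we validate on held-out target data:
\[
\widehat\tau\in\argmin_{\tau\in\mathcal T}\|\widehat\Omega_\tau-T^{(0)}_3\|_\F,\qquad\mathcal T=\bigl\{2^j\bar n:\ j=0,1,\dots,\lceil\log_2(K+1)\rceil\bigr\}.
\]

\section{Theoretical Analysis}\label{sec:theory}

Let $C_0$ be a large constant, chosen after $C_1$ and $C_2$. Our basic sample size condition is
\begin{equation}\label{eq:cond}
N\ge C_0sL\qquad\text{and}\qquad n_{\min}\ge C_0hL .
\end{equation}
The second part weakens the condition $n_{\min}\gg h^2L$ of \citet{zmk}. The first part leaves out no case in which their two bounds differ: if it fails while their condition holds, then the first term of \eqref{eq:old} dominates.

\subsection{Analysis of the Initial Estimators}

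For symmetric $A$, let $\|A\|_{(k)}=\|(\Sigma^{(k)})^{1/2}A(\Sigma^{(k)})^{1/2}\|_\F$. Assumption~\ref{as:bounded} gives
\begin{equation}\label{eq:norms}
\|A\|_\F\le M\|A\|_{(k)},\qquad\|A\|_{(k)}\le M\|A\|_{(l)} .
\end{equation}

\begin{theorem}\label{thm:pilot}
Suppose that Assumptions~\ref{as:structure} and~\ref{as:bounded} and condition \eqref{eq:cond} hold, and that Assumption~\ref{as:tails} holds for multiples of the coordinate vectors. With probability at least $1-\delta/2$,
\[
\|\widetilde\Omega^{(k)}-\Omega^{(k)}\|_{(k)}^2\lesssim r_k:=\frac{sL}N+\frac{hL}{\bar n}+\frac{hL}{n_k}\qquad\text{for all }0\le k\le K .
\]
\end{theorem}

Taking $k=0$, the initial estimator already attains \eqref{eq:old}, with sample sizes linear in $h$. The proof is in Appendix~\ref{app:pilot}.

\subsection{Analysis of Trans-Screen}

Define the second-order remainder
\[
\Rem=\sum_k\alpha_k\left(\frac{hL}{n_k}\right)^2=\frac{h^2L^2}{N}\sum_k\frac1{n_k}.
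\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:structure}--\ref{as:tails} and condition \eqref{eq:cond} hold. For each $\tau>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\widehat\Omega_\tau-\Omega^{(0)}\|_\F^2\lesssim\frac{sL}{N_\tau}+\frac{hL}{n_0}+h\sqrt{\frac L{\tau N_\tau}}+\Rem .
\end{equation}
Suppose instead that the data are Gaussian, Assumption~\ref{as:structure} holds, $\max_k\|\Omega^{(k)}\|_2\le M$ and $n_{\min}\ge C_0(d+L)$. Then the estimator built from \eqref{eq:wishart} satisfies \eqref{eq:main} without the term $\Rem$.
\end{theorem}

\begin{corollary}\label{cor:main}
In either setting of Theorem~\ref{thm:main}, with $\Rem$ omitted in the second, each of the following holds with probability at least $1-\delta$:
\begin{align}
\|\widehat\Omega_{\bar n}-\Omega^{(0)}\|_\F^2&\lesssim\frac{sL}N+\frac{hL}{n_0}+\frac{h\sqrt{KL}}N+\Rem,\label{eq:default}\\
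\|\widehat\Omega_{\tau_\star}-\Omega^{(0)}\|_\F^2&\lesssim\frac{sL}{N_\star}+\frac{hL}{n_0}+\Rem .\label{eq:tuned}
\end{align}
For Gaussian data, \eqref{eq:tuned} also holds for $\widehat\Omega_{\widehat\tau}$, which uses neither $s$ nor $h$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. To compare \eqref{eq:default} with \eqref{eq:old}, note that
\[
\frac{h\sqrt{KL}}N+\Rem\le\frac{hL}{\bar n}\left(\frac1{\sqrt{KL}}+\frac{hL}{n_{\min}}\right).
\]
The factor in parentheses is bounded under \eqref{eq:cond}, and it tends to zero if $d\to\infty$ and $n_{\min}\gg h^2L$. So the new bound is never worse, and under the conditions of \citet{zmk} it is of smaller order whenever the last term of \eqref{eq:old} dominates.

\subsection{Minimax Lower Bounds and Optimality}\label{sec:lower}

From now on the data are Gaussian, and
\[
\Risk=\inf_{\widehat\Omega}\sup_{\mathcal P(s,h)}\E\|\widehat\Omega-\Omega^{(0)}\|_\F^2 .
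\]
Fix $\kappa\in(0,1)$ and take $\delta=(dN)^{-2}$. Throughout this subsection we assume \eqref{eq:cond} and
\begin{equation}\label{eq:range}
d\ge8,\qquad2d\le s\le d^{2-\kappa},\qquad4+\log K\le h\le s,\qquad N\le d^{1/\kappa}.
\end{equation}
In particular $L\asymp\log d$. The lower bound of \citet{zmk} assumes $s\ge d\gtrsim N^\beta$ with $\beta>1$, so it concerns problems whose risk diverges. Ours cover the range \eqref{eq:cond}, where the risk is bounded.

\paragraph{Lower bound for deciding which entries are shared.} The first lemma uses a prior under which the small sources imitate shared entries.

\begin{lemma}\label{lem:imitate}
For all $\tau>0$ and $1\le x\le d^\kappa$,
\begin{align}
\Risk&\gtrsim\min\left\{\frac{s\log(2x)}{N_\tau},\ \frac{h^2}{x^2s\tau},\ 1\right\},\label{eq:lowA}\\
\Risk&\gtrsim\min\left\{\frac{s\log(2x)}{xN_\tau},\ \frac{xh^2}{s\tau},\ 1\right\}\qquad\text{if also }x\le s/h.\label{eq:lowB}
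\end{align}
\end{lemma}

\paragraph{Lower bound for the target's own entries.} The second lemma extends a bound of \citet{zmk}, proved there for $h\le d/4$.

\begin{lemma}\label{lem:own}
$\Risk\gtrsim h\log d/n_0$.
\end{lemma}

\paragraph{The minimax rate.} Together with the upper bounds, these lemmas give the following two results.

\begin{theorem}[Arbitrary sample sizes]\label{thm:general}
We have
\[
\frac{s\log d}N+\frac s{N_\star}+\frac{h\log d}{n_0}\ \lesssim\ \Risk\ \lesssim\ \frac{s\log d}{N_\star}+\frac{h\log d}{n_0}+\Rem .
\]
The term $\Rem$ can be omitted under any one of the conditions
\begin{equation}\label{eq:norem}
\text{(i) }n_{\min}\ge h^2L\text{ and }K\le s;\qquad\text{(ii) }n_{\min}^2\ge hLn_0;\qquad\text{(iii) }n_{\min}\ge C_0(d+L).
\end{equation}
\end{theorem}

\begin{theorem}[Sources of equal size]\label{thm:balanced}
Let $n_1=\dots=n_K=n$, and put
\[
\rho=\frac{hn_0}{sn\sqrt K},\qquad\Lambda=\min\{1+|\log\rho|,\ \log d\}.
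\]
Let $\Psi$ denote the expression \eqref{eq:new}. Then $\Psi\lesssim\Risk\lesssim\Psi+\Rem$. Under any one of the conditions \eqref{eq:norem}, $\Risk\asymp\Psi$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower}--\ref{app:balanced}. If $n_{\min}\gg h^2\log d$, the hard instances lie in the parameter space of \citet{zmk}, so both theorems hold for that space too.

Assume one of the conditions \eqref{eq:norem}. If $K\lesssim(s/h)^2\log d$, then $N_\star\asymp N$ by \eqref{eq:Nstar}. The minimax rate is then $s\log d/N+h\log d/n_0$, and $\bar n\ge n_0$ is not needed. For larger $K$ this rate can be unattainable. With equal source sizes, $n_0\le Kn$ and $\rho\le d^{-\kappa}$, the third term of \eqref{eq:new} has order $h\sqrt{K\log d}/N$. It dominates exactly when $K\gg(s/h)^2\log d$ and $n_0\gg n\sqrt{K\log d}$.

The table gives two examples with $s=2d$, both satisfying $n_{\min}\gg h^2\log d$. In the first, every study has fewer than $d$ observations. In the second, the minimax rate differs from both earlier expressions by a power of $d$.
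\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc|ccc}
$h$&$K$&$n$&$n_0$&bound \eqref{eq:old}&its first two terms&minimax rate\\\hline
$d^{1/4}$&$d$&$d^{2/3}$&$d^{5/6}$&$d^{-5/12}\log d$&$d^{-7/12}\log d$&$d^{-7/12}\log d$\\
$d^{1/2}$&$d^2$&$d^{3/2}$&$d^{11/4}$&$d^{-1}\log d$&$d^{-9/4}\log d$&$d^{-2}\sqrt{\log d}$
\end{tabular}
\end{center}

\section{Conclusion}

When individual entries avoid the shared support, $K$ small sources cost a factor $\sqrt K$, not $K$. Comparing the mean of each entry with its mean square across the studies attains this rate.

Three questions remain open. We do not know the minimax rate when all three conditions \eqref{eq:norem} fail and $\Rem$ dominates. For unequal source sizes our bounds may differ by a factor $\log d$. Finally, the lower bounds assume that $h$ is at least of order $\log K$. The paper is theoretical, and we have not evaluated the estimator numerically.

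\begin{thebibliography}{99}

\bibitem[Bastani(2021)]{bastani} H.~Bastani. Predicting with proxies: transfer learning in high dimension. \emph{Management Science}, 67, 2021.

\bibitem[Bhatia(2007)]{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem[Cai et~al.(2016)]{clz} T.~T. Cai, W.~Liu and H.~H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Cochran(1954)]{cochran} W.~G. Cochran. The combination of estimates from different experiments. \emph{Biometrics}, 10, 1954.

\bibitem[Donoho and Johnstone(1994)]{dj} D.~L. Donoho and I.~M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probability Theory and Related Fields}, 99, 1994.

\bibitem[Halko et~al.(2011)]{hmt} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

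\bibitem[Hsu and Sabato(2016)]{hsusabato} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Huang et~al.(2023)]{molar} X.~Huang, K.~Xu, D.~Lee, H.~Hassani, H.~Bastani and E.~Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.

\bibitem[Jankov\'a and van~de Geer(2015)]{jvdg} J.~Jankov\'a and S.~van~de Geer. Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem[Lepski et~al.(1999)]{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li et~al.(2023)]{lcl} S.~Li, T.~T. Cai and H.~Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. \emph{Journal of the American Statistical Association}, 118, 2023.

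\bibitem[Maity et~al.(2022)]{msb} S.~Maity, Y.~Sun and M.~Banerjee. Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Ren et~al.(2024)]{rzw} M.~Ren, Y.~Zhen and J.~Wang. Transfer learning for tensor Gaussian graphical models. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Ren et~al.(2016)]{rkfl} Z.~Ren, Y.~Kang, Y.~Fan and J.~Lv. Tuning-free heterogeneity pursuit in massive networks. arXiv:1606.03803, 2016.

\bibitem[Rothman et~al.(2008)]{rothman} A.~J. Rothman, P.~J. Bickel, E.~Levina and J.~Zhu. Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics}, 2, 2008.

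\bibitem[Sun and Xia(2024)]{sunxia} Y.~Sun and Y.~Xia. Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. arXiv:2408.06263, 2024.

\bibitem[Wainwright(2019)]{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Yang et~al.(2026)]{yzr} L.~Yang, G.~Zhu and M.~Ren. Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557, 2026.

\bibitem[Zhao et~al.(2024)]{zmk} B.~Zhao, C.~Ma and M.~Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

We begin with four standard facts.

First, Bernstein's inequality \citep[Chapter~2]{wainwright} has the following moment form. If $X_i$ are independent and centered with sub-exponential norms at most $1$, then for $q\ge2$,
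\begin{equation}\label{eq:bernstein}
\Bigl\|\sum_ic_iX_i\Bigr\|_{L^q}\lesssim\sqrt q\,\|c\|_2+q\|c\|_\infty .
\end{equation}
We convert moments to tails by $\Prob(|X|>3\|X\|_{L^q})\le\exp(-q)$.

Second, let $\widehat y$ minimize $f+g$ over a convex set, where $f$ is differentiable and $g$ is convex. For every feasible $y$, we have $\langle\nabla f(\widehat y),\widehat y-y\rangle+g(\widehat y)-g(y)\le0$. Hence
\begin{equation}\label{eq:foc}
\langle\nabla f(\widehat y)+u,\ \widehat y-y\rangle\le0\qquad\text{for every }u\in\partial g(y).
\end{equation}

Third, for $P,P'\succ0$ put $\Delta=P'-P$ and $J(P,P')=\langle P^{-1}-P'^{-1},\Delta\rangle$. Let $\mu_i$ be the eigenvalues of $P^{-1/2}\Delta P^{-1/2}$ and let $y^2=\sum_i\mu_i^2$. Then $J=\tr(P^{-1}\Delta P'^{-1}\Delta)=\sum_i\mu_i^2/(1+\mu_i)$, so
\begin{equation}\label{eq:J}
J(P,P')\ge\frac{\|\Delta\|_\F^2}{\|P\|_2\|P'\|_2},\qquad J(P,P')\ge\frac{y^2}{1+y}.
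\end{equation}

Fourth, $\varrho(P,P')^2=\sum_i\log^2(1+\mu_i)$. Thus $y$ and $\varrho(P,P')$ are within a factor $2$ of each other whenever one of them is at most $1/2$.

\begin{lemma}\label{lem:moments}
Let $q\ge2$ be even. Let $X_k,X'_k$, $0\le k\le K$, be independent centered variables with $\|X_k\|_{L^j},\|X'_k\|_{L^j}\lesssim\sqrt{j/n_k}$ for all even $j\le q$. Then
\[
\Bigl\|\sum_kc_kX_k\Bigr\|_{L^q}\lesssim\Bigl(q\sum_k\frac{c_k^2}{n_k}\Bigr)^{1/2},\qquad
\Bigl\|\sum_kc_kX_kX'_k\Bigr\|_{L^q}\lesssim\Bigl(q\sum_k\frac{c_k^2}{n_k^2}\Bigr)^{1/2}+q\max_k\frac{|c_k|}{n_k}.
\]
\end{lemma}

\begin{proof}
Symmetrize the summands, at the cost of a factor $2$, and expand the $q$th power. Only even moments of order at most $q$ remain, with nonnegative coefficients. The result therefore does not decrease if $X_k$ and $X'_k$ are replaced by independent $N(0,C/n_k)$ variables with $C$ large. The first sum is then Gaussian, and \eqref{eq:bernstein} applies to the second.
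\end{proof}

\begin{lemma}\label{lem:twopoint}
A real parameter takes one of two values at distance $a$, with prior probabilities $\pi\le1/8$ and $1-\pi$. Let $f_1$ and $f_0$ be the respective densities of the data. If $1+\chi^2(f_1\|f_0)\le1/(4\pi)$, then the Bayes risk for squared loss is at least $\pi a^2/4$.
\end{lemma}

\begin{proof}
The two squared errors of any estimate sum to at least $a^2/2$. The Bayes risk is therefore at least
\[
\frac{a^2}2\int\min\{\pi f_1,f_0/2\}\ge\frac{\pi a^2}2\,\Prob_{f_1}\Bigl(\frac{f_1}{f_0}\le\frac1{2\pi}\Bigr).
\]
Since $\E_{f_1}(f_1/f_0)=1+\chi^2(f_1\|f_0)$, Markov's inequality shows that the probability is at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\Theta$ be symmetric with $\|\Theta-I\|_2\le1/4$. Let $E$ have ones at $(i,j)$ and $(j,i)$, where $i\ne j$, and zeros elsewhere. Let $p_\theta$ be the density of $m$ i.i.d.\ draws from $N(0,(\Theta+\theta E)^{-1})$, and let $0<a\le1/4$. The following hold, and they also hold with the arguments of $\chi^2$ exchanged.
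\begin{enumerate}
\item[(a)] $\log(1+\chi^2(p_a\|p_0))\lesssim ma^2$.
\item[(b)] If $2a\le b\le1/4$ and $mb^2\le1$, then $\bar p=(1-a/b)p_0+(a/b)p_b$ satisfies $\chi^2(p_a\|\bar p)\lesssim m^2a^2b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
One observation follows an exponential family in $\theta$ with statistic $Y=-x_ix_j$ and log-partition function $A$. For $|\theta|\le1/2$ the precision matrix has eigenvalues in $[1/4,7/4]$, so $A''(\theta)$ and $\E_\theta Y^4$ are bounded. For $\theta,u\in[0,1/4]$,
\begin{equation}\label{eq:tilt}
p_\theta^2/p_u=\exp\bigl\{m[A(2\theta-u)-2A(\theta)+A(u)]\bigr\}\,p_{2\theta-u}\le\exp\{Cm(\theta-u)^2\}\,p_{2\theta-u}.
\end{equation}
Integrating proves (a).

For (b), write $\partial_\theta^2p_\theta=(V^2-mA''(\theta))p_\theta$, where $V=\sum_{r=1}^m(Y_r-A'(\theta))$. Let $\theta,u\in[0,b]$. Under $p_{2\theta-u}$, the variable $V$ has mean $O(mb)=O(\sqrt m)$ and fourth central moment $O(m^2)$. By \eqref{eq:tilt}, $\int(\partial_\theta^2p_\theta)^2/p_u\lesssim m^2$.

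In the Taylor expansion of $\bar p-p_a$ at $\theta=0$, the constant and linear terms cancel:
\[
\bar p-p_a=\frac ab\int_0^b(b-\theta)\,\partial_\theta^2p_\theta\,d\theta-\int_0^a(a-\theta)\,\partial_\theta^2p_\theta\,d\theta .
\]
Minkowski's inequality gives $\int(\bar p-p_a)^2/p_u\lesssim m^2(ab+a^2)^2\lesssim m^2a^2b^2$. Taking $u=a$ bounds $\chi^2(\bar p\|p_a)$. Taking $u=0$ and using $\bar p\ge p_0/2$ bounds $\chi^2(p_a\|\bar p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pilot}}\label{app:pilot}

Let $W_k=\widehat\Sigma^{(k)}_0-\Sigma^{(k)}$. Products of two coordinates have bounded sub-exponential norm, and $\alpha_k/m_k\le8/N$. By \eqref{eq:bernstein} and a union bound over $(K+2)d^2$ events, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
\Bigl|\sum_k\alpha_kW_k\Bigr|_\infty\le\frac\lambda2,\qquad|W_k|_\infty\le\frac{\lambda_k}2=\frac\lambda{2\sqrt{\alpha_k}}\quad\text{for all }k .
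\end{equation}
We work on this event. Put $r=sL/N+hL/\bar n$. By \eqref{eq:cond}, $r\le r_k\le3/C_0$, which is as small as we wish.

\subsection{The multi-task step}

We need a stronger norm than the one in Theorem~1 of \citet{zmk}, so we give a separate argument. Minimizing over $\Omega$ for fixed sums $\Omega+\Gamma_k$ turns the penalty in \eqref{eq:mt} into a sum over positions of $\lambda\psi$, where
\[
\psi(\omega)=\min_{c\in\mathbb R}\Bigl\{|c|+2\sum_k\sqrt{\alpha_k}\,|\omega_k-c|\Bigr\},\qquad\omega\in\mathbb R^{K+1}.
\]
Call $u\in\mathbb R^{K+1}$ admissible if $|\sum_ku_k|\le1$ and $|u_k|\le2\sqrt{\alpha_k}$ for all $k$. An admissible $u$ satisfies $\langle u,\cdot\rangle\le\psi$. It is therefore a subgradient at $\omega$ whenever $\langle u,\omega\rangle\ge\psi(\omega)$.

Fix a position $e$. Put $\omega_k=\Omega^{(k)}_e$ and $z_k=-\alpha_kW_{k,e}/\lambda$. By \eqref{eq:noise}, $|\sum_kz_k|\le1/2$ and $|z_k|\le\sqrt{\alpha_k}/2$. We construct $u\in\partial\psi(\omega)$ for which $c_e=\sum_k(z_k-u_k)^2/\alpha_k$ is small. Let
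\[
S=\supp(\Omega^\star),\qquad\mathcal A_e=\{k:\Gamma^{(k)}_e\ne0\},\qquad\beta_e=\frac{\sum_{k\in\mathcal A_e}\sqrt{\alpha_k}}{\sum_k\sqrt{\alpha_k}} .
\]

\emph{Case 1: $e\in S$.} All $\omega_k$ equal $a=\Omega^\star_e$. Take $u_k=z_k+\theta\alpha_k$ with $\theta=\sign(a)-\sum_kz_k$. Since $|\theta|\le3/2$, $u$ is admissible. Also $\langle u,\omega\rangle=|a|\ge\psi(\omega)$, and $c_e=\theta^2\le9/4$.

\emph{Case 2: $e\notin S$ and $\beta_e\le1/3$.} Take $u_k=2\sqrt{\alpha_k}\sign(\omega_k)$ on $\mathcal A_e$ and $u_k=z_k+\theta\sqrt{\alpha_k}$ elsewhere, with $\theta$ chosen so that $\sum_ku_k=\sum_kz_k$. Then
\[
|\theta|\le\frac52\cdot\frac{\beta_e}{1-\beta_e}\le\frac{15}4\beta_e\le\frac54,
\]
so $u$ is admissible. Also $\langle u,\omega\rangle=2\sum_k\sqrt{\alpha_k}|\omega_k|\ge\psi(\omega)$, and $c_e\le\frac{25}4|\mathcal A_e|+5(K+1)\beta_e$.

\emph{Case 3: $e\notin S$ and $\beta_e>1/3$.} Take any subgradient. Since $\psi$ is $2\sqrt{\alpha_k}$-Lipschitz in coordinate $k$, we get $c_e\le\frac{25}4(K+1)\le19(K+1)\beta_e$.

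We have $\sum_e|\mathcal A_e|\le(K+1)h$ and $\sum_e\beta_e\le h$. Hence $\lambda^2\sum_ec_e\lesssim r$.

Let $\Delta_k=\check\Omega^{(k)}-\Omega^{(k)}$ and $J_k=J(\Omega^{(k)},\check\Omega^{(k)})$. The true matrices are feasible in \eqref{eq:mt}. By \eqref{eq:foc}, Cauchy--Schwarz and \eqref{eq:J},
\[
\sum_k\alpha_kJ_k\le\lambda\sum_{e,k}(z_{k,e}-u_{k,e})\Delta_{k,e}\lesssim\sqrt r\Bigl(\sum_k\alpha_k\|\Delta_k\|_\F^2\Bigr)^{1/2}\lesssim\sqrt r\Bigl(\sum_k\alpha_kJ_k\Bigr)^{1/2}.
\]
Thus $\sum_k\alpha_kJ_k\le Cr$. Call $l$ \emph{good} if $J_l\le4Cr$. The good indices have total weight at least $3/4$. Since $r$ is small, \eqref{eq:J} and \eqref{eq:norms} give $\|\Delta_l\|_{(k)}\lesssim\sqrt r$ for every good $l$ and every $k$.

\subsection{The correction step}

Fix $k$ and a good $l$. Write $\widetilde\Omega=\widetilde\Omega^{(k,l)}$ and $P=\Omega^{(k)}+\Delta_l$. Since $\|\Delta_l\|_{(k)}\le1/2$, we have $0\prec P\preceq2MI$. The matrix $P-\check\Omega^{(l)}=\Omega^{(k)}-\Omega^{(l)}$ has at most $2h$ nonzero entries. Let $U$ equal its sign on those entries and $-W_k/\lambda_k$ elsewhere. Then $U$ is a subgradient of $|\cdot-\check\Omega^{(l)}|_1$ at $P$, and $\|W_k+\lambda_kU\|_\F\le2\lambda_k\sqrt{2h}$.

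Put $y=\|P^{-1/2}(\widetilde\Omega-P)P^{-1/2}\|_\F$. By \eqref{eq:J} and \eqref{eq:foc},
\[
\frac{y^2}{1+y}\le J(P,\widetilde\Omega)\le\bigl\langle P^{-1}-\Sigma^{(k)}-W_k-\lambda_kU,\ \widetilde\Omega-P\bigr\rangle\le gy,
\]
where
\[
g=\|I-P^{1/2}\Sigma^{(k)}P^{1/2}\|_\F+4M\lambda_k\sqrt{2h}=\|\Delta_l\|_{(k)}+4M\lambda_k\sqrt{2h}\lesssim\sqrt{r_k}.
\]
The equality holds because $P^{1/2}\Sigma^{(k)}P^{1/2}$ and $(\Sigma^{(k)})^{1/2}P(\Sigma^{(k)})^{1/2}$ have the same eigenvalues. Since $g\le1/2$, it follows that $y\le2g$. Therefore
\[
\varrho(\widetilde\Omega^{(k,l)},\Omega^{(k)})\le2y+2\|\Delta_l\|_{(k)}\le\eta_k:=C\sqrt{r_k}\qquad\text{for every good }l .
\]

The ball of radius $2\eta_k$ around a good candidate contains all good candidates, so the selected ball has radius at most $2\eta_k$. It has weight above $1/2$, so it contains a good candidate. Hence $\varrho(\widetilde\Omega^{(k)},\Omega^{(k)})\le3\eta_k\le1/2$, and $\|\widetilde\Omega^{(k)}-\Omega^{(k)}\|_{(k)}\le6\eta_k$. \qed

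\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

\subsection{Additional Notation}

When \eqref{eq:debias} is used, we condition on the first part of every sample and assume that the conclusion of Theorem~\ref{thm:pilot} holds. In both settings we can then write
\[
T^{(k)}_j=\Omega^{(k)}+B^{(k)}+\xi^{(k)}_j,
\]
where $B^{(k)}$ is fixed and the matrices $\xi^{(k)}_j$ are independent and centered. Put $q=2\lceil L\rceil$ and $\mu_{k,e}=\Omega^{(k)}_e+B^{(k)}_e$, and define
\[
\bar\mu_e=\sum_kw_k\mu_{k,e},\qquad Q_e=\sum_kw_k\mu_{k,e}^2,\qquad v_e=\sum_kw_k\bigl(B^{(k)}_e\bigr)^2,\qquad\zeta_e=\sum_kw_k\xi^{(k)}_{1,e}\xi^{(k)}_{2,e}.
\]
With $S$ and $\mathcal A_e$ as in Appendix~\ref{app:pilot}, let $\epsilon_e=\sum_{k\in\mathcal A_e}w_k$. Then $\sum_e\epsilon_e\le h$. The exceptional set
\[
\mathcal X=\{e:\epsilon_e>1/192\}\cup\supp(\Gamma^{(0)})
\]
is disjoint from $S$ and has at most $193h$ elements.

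\subsection{Useful lemmas}

\begin{lemma}\label{lem:bias}
Under \eqref{eq:wishart}, $B^{(k)}=0$. Under \eqref{eq:debias},
\[
\|B^{(0)}\|_\F^2+\sum_ev_e\lesssim\frac{sL}N+\frac{hL}{n_0}+\Rem .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
For $2\le j\le q$, every entry of every $\xi^{(k)}_i$ has $L^j$ norm $\lesssim\sqrt{j/n_k}$. For Gaussian data, $\|\langle D,\xi^{(k)}_i\rangle\|_{L^j}\lesssim\|D\|_\F\sqrt{j/n_k}$ for every fixed symmetric $D$.
\end{lemma}

Let $\mathcal E$ be the event that, for all $e$,
\[
|\bar T_e-\bar\mu_e|\le\sigma,\qquad\Bigl|\sum_kw_k\mu_{k,e}\bigl(\xi^{(k)}_{1,e}+\xi^{(k)}_{2,e}\bigr)\Bigr|\le2\sigma\sqrt{Q_e},\qquad|\zeta_e|\le t,\qquad|\xi^{(0)}_{1,e}|\le\sigma_0 .
\]
The next lemma is the main step. Its second part bounds the error at an unshared position in proportion to $\epsilon_e$, which makes these errors summable.

\begin{lemma}\label{lem:entry}
The following hold on $\mathcal E$.
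\begin{enumerate}
\item[(a)] If $e\in S$, then $|\bar T_e-\Omega^\star_e|\le\sigma+\sqrt{v_e}$. If in addition $|\bar T_e|>\sigma+\sqrt{v_e}$, then $H_e\le\zeta_e$.
\item[(b)] If $e\notin S\cup\mathcal X$ and $|\bar T_e|>2\sigma$, then $\bar T_e^2\le32\epsilon_e(H_e+|\zeta_e|+4\sigma^2)+16v_e$.
\end{enumerate}
\end{lemma}

\subsection{Remaining proof}

The weights satisfy $w_k/n_k\le1/N_\tau$ and
\[
\sum_k\frac{w_k^2}{n_k^2}=\frac{1+\sum_{k\ge1}\min\{1,n_k/\tau\}^2}{N_\tau^2}\le\frac1{N_\tau^2}+\frac1{\tau N_\tau}.
\]
In particular $\sum_kw_k^2/n_k\le1/N_\tau$ and $\sum_kw_k^2\mu_{k,e}^2/n_k\le Q_e/N_\tau$. By Lemmas~\ref{lem:moments} and~\ref{lem:noise}, each of the $4d^2$ inequalities defining $\mathcal E$ fails with probability at most $\exp(-2L)$ when $C_2$ is large. Since
\begin{equation}\label{eq:union}
5d^2(K+1)\exp(-2L)\le\delta/2,
\end{equation}
the event $\mathcal E$ has probability at least $1-\delta/2$. We work on it.

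The interval in \eqref{eq:final} contains $\mu_{0,e}$, so $|\widehat\Omega_{\tau,e}-\mu_{0,e}|\le\min\{2\sigma_0,|\Osh_e-\mu_{0,e}|\}$. We use the first bound on $\mathcal X$ and the second elsewhere, where $\Omega^{(0)}_e=\Omega^\star_e$. For any matrix $\Osh$ this gives
\begin{equation}\label{eq:reduce}
\|\widehat\Omega_\tau-\Omega^{(0)}\|_\F^2\lesssim\|B^{(0)}\|_\F^2+h\sigma_0^2+\sum_{e\notin\mathcal X}\bigl(\Osh_e-\Omega^\star_e\bigr)^2 .
\end{equation}

Let $e\in S$. If \eqref{eq:screen} discards $e$, then $|\bar T_e|\le2\sigma+\sqrt{v_e}$, by Lemma~\ref{lem:entry}(a) and $\zeta_e\le t$. Whether or not $e$ is discarded, therefore, $|\Osh_e-\Omega^\star_e|\le3\sigma+2\sqrt{v_e}$. For $e\notin S\cup\mathcal X$, Lemma~\ref{lem:entry}(b) gives $(\Osh_e)^2\le64\epsilon_e(t+2\sigma^2)+16v_e$. The sum in \eqref{eq:reduce} is thus
\[
\lesssim s\sigma^2+h(t+\sigma^2)+\sum_ev_e .
\]
Lemma~\ref{lem:bias} and $h\le s$ complete the proof of Theorem~\ref{thm:main}.

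\paragraph{Proof of Corollary~\ref{cor:main}.} Inequality \eqref{eq:default} follows from $N_{\bar n}\ge3N/4$. Inequality \eqref{eq:tuned} follows from $h\sqrt{L/(\tau_\star N_\star)}=sL/N_\star$.

For the last claim, note that $\tau_\star\le N\le\max\mathcal T$. Let $\tau'$ be the smallest point of $\mathcal T$ with $\tau'\ge\tau_\star$. Then $\tau'N_{\tau'}\ge\tau_\star N_\star$. Either $\tau'\le2\tau_\star$ or $\tau'=\bar n$, and in both cases $N_{\tau'}\ge N_\star/2$. So $\widehat\Omega_{\tau'}$ satisfies \eqref{eq:tuned} on its event $\mathcal E$.

The candidates are independent of $\xi^{(0)}_3$, and $|\mathcal T|\le K+1$. By Lemma~\ref{lem:noise} and \eqref{eq:union}, we may also assume that
\[
|\langle\xi^{(0)}_3,\widehat\Omega_\tau-\widehat\Omega_{\tau'}\rangle|\le\sigma_0\|\widehat\Omega_\tau-\widehat\Omega_{\tau'}\|_\F\qquad\text{for all }\tau\in\mathcal T .
\]
Let $D_\tau=\|\widehat\Omega_\tau-\Omega^{(0)}-B^{(0)}\|_\F$. The definition of $\widehat\tau$ gives $D_{\widehat\tau}^2-D_{\tau'}^2\le2\sigma_0(D_{\widehat\tau}+D_{\tau'})$, so $D_{\widehat\tau}\le D_{\tau'}+2\sigma_0$. Lemma~\ref{lem:bias} finishes the proof. \qed

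\subsection{Proof of Useful Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:bias}}

The first claim is the formula for the mean of an inverse Wishart matrix. Under \eqref{eq:debias}, put $\Delta=\widetilde\Omega^{(k)}-\Omega^{(k)}$. Expanding gives $B^{(k)}=-\Delta\Sigma^{(k)}\Delta$, so $\|B^{(k)}\|_\F\le M\|\Delta\|_{(k)}^2\lesssim r_k$. Jensen's inequality gives $(hL/\bar n)^2\le\Rem$. With \eqref{eq:cond}, this yields
\[
\|B^{(0)}\|_\F^2+\sum_kw_k\|B^{(k)}\|_\F^2\lesssim\frac{sL}N+\frac{hL}{n_0}+\Rem+h^2L^2\sum_{k\ge1}\frac{w_k}{n_k^2}.
\]
It remains to show that $\sum_{k\ge1}w_k/n_k^2\le(2/N)\sum_{k\ge1}1/n_k$. If $n_0\ge N/2$, this follows from $w_k\le2\alpha_k$. Otherwise put $\theta_k=\min\{1,n_k/\tau\}$, which is nondecreasing in $n_k$ while $n_k^{-2}$ is decreasing. Chebyshev's sum inequality with weights $n_k$ gives
\[
\sum_{k\ge1}\frac{w_k}{n_k^2}\le\frac{\sum_{k\ge1}n_k\theta_kn_k^{-2}}{\sum_{k\ge1}n_k\theta_k}\le\frac{\sum_{k\ge1}n_k^{-1}}{N-n_0}\le\frac2N\sum_{k\ge1}\frac1{n_k}.
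\]

\subsubsection{Proof of Lemma~\ref{lem:noise}}

We drop the indices $k$ and $i$. Under \eqref{eq:debias}, $-\xi$ is the centered average of $m$ independent copies of $yy^\top$, where $y=\widetilde\Omega\mathbf x$. Since $\|\widetilde\Omega-\Omega\|_{(k)}\le1/2$, we have $\widetilde\Omega\Sigma\widetilde\Omega\preceq\frac94\Omega\preceq3MI$. By Assumption~\ref{as:tails}, the entries of $yy^\top$ have bounded sub-exponential norm. For Gaussian data, diagonalizing the quadratic form shows that $y^\top Dy-\E y^\top Dy$ has sub-exponential norm $\lesssim\|D\|_\F$. Both claims now follow from \eqref{eq:bernstein}, because $j\le m$.

Under \eqref{eq:wishart}, it suffices to prove the second claim. Let $G$ be an $m\times d$ standard Gaussian matrix and put $D'=\Omega^{1/2}D\Omega^{1/2}$. Then $\langle D,T\rangle$ has the law of
\[
f(G)=(m-d-1)\langle D',(G^\top G)^{-1}\rangle .
\]
The gradient of $f$ is $-2(m-d-1)G(G^\top G)^{-1}D'(G^\top G)^{-1}$. Hence $\|\nabla f(G)\|_\F\le2mM\|D\|_\F\|G^\dagger\|_2^3$, where $G^\dagger$ is the pseudoinverse. Proposition~10.4 of \citet{hmt} implies that, for $m-d\ge4$ and $u\ge1$,
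\[
\Prob\left(\|G^\dagger\|_2\ge\frac{3\sqrt m}{m-d+1}\,u\right)\le u^{-(m-d+1)}.
\]
Here $m\ge\max\{2d,12q\}$, so $\|G^\dagger\|_2$ has $L^{3q}$ norm $\lesssim m^{-1/2}$.

We finish with the rotation argument of Maurey and Pisier \citep{pisier}. Let $G'$ be an independent copy of $G$ and put $G_\theta=G\sin\theta+G'\cos\theta$. Since $m\ge2d$, the matrix $[G,G']$ has full column rank almost surely, and then so does every $G_\theta$. Therefore
\[
f(G)-f(G')=\int_0^{\pi/2}\langle\nabla f(G_\theta),\partial_\theta G_\theta\rangle\,d\theta .
\]
The pair $(G_\theta,\partial_\theta G_\theta)$ has the law of $(G,G')$. Jensen's and Minkowski's inequalities give
\[
\|f(G)-\E f(G)\|_{L^j}\lesssim\sqrt j\,\bigl\|\,\|\nabla f(G)\|_\F\bigr\|_{L^j}\lesssim\|D\|_\F\sqrt{j/m}.
\]

\subsubsection{Proof of Lemma~\ref{lem:entry}}

We drop the index $e$. Expand $T^{(k)}_1T^{(k)}_2$ and use $2\sigma\sqrt Q\le Q/2+2\sigma^2$. On $\mathcal E$ this gives
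\begin{equation}\label{eq:H}
\tfrac12Q-6\bar T^2-4\sigma^2\ \le\ H-\zeta\ \le\ \tfrac32Q-6\bar T^2 .
\end{equation}

(a) The supports are disjoint, so $\mu_k=\Omega^\star_e+B^{(k)}_e$ for \emph{every} $k$. Thus $|\bar\mu-\Omega^\star_e|\le\sqrt v$, which proves the first claim, and $Q\le\bar\mu^2+v$. If $|\bar T|>\sigma+\sqrt v$, then $\sqrt Q\le|\bar T|+\sigma+\sqrt v\le2|\bar T|$. The upper bound in \eqref{eq:H} now gives $H\le\zeta$.

(b) For $k\notin\mathcal A_e$ we have $\mu_k=B^{(k)}_e$. Applying Cauchy--Schwarz on $\mathcal A_e$ and on its complement gives $|\bar\mu|\le\sqrt{\epsilon Q}+\sqrt v$. Since $|\bar T|>2\sigma$, we have $|\bar T|\le2|\bar\mu|$. The lower bound in \eqref{eq:H} then gives
\[
\bar T^2\le8\epsilon Q+8v\le16\epsilon(H+|\zeta|+4\sigma^2)+96\epsilon\bar T^2+8v .
\]
The claim follows because $96\epsilon\le1/2$.

\section{Proof of Lemmas~\ref{lem:imitate} and~\ref{lem:own}}\label{app:lower}

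We combine two classical devices: a sparse product prior \citep{dj} and mixtures with matching moments \citep{lns}. A \emph{pair} is an off-diagonal position together with its transpose. For $p\le d^2/16$, we choose $p$ pairs by filling disjoint perfect matchings of a complete bipartite graph, with parts of size $\lfloor d/2\rfloor$, one after another. The resulting graph has maximum degree at most $\lceil4p/d\rceil$. Below, $c>0$ is a small constant.

\paragraph{The prior for Lemma~\ref{lem:imitate}.} Let $R$ be $c$ times the minimum in \eqref{eq:lowA} or \eqref{eq:lowB}, and put $\pi=1/(8x)$. Each of $p$ pairs is independently labeled shared or unshared, as follows.
\begin{itemize}
\item For \eqref{eq:lowA}, take $p=\lfloor sx/16\rfloor$ and $a^2=R/s$. A pair is shared with probability $\pi$.
\item For \eqref{eq:lowB}, take $p=\lfloor s/16\rfloor$ and $a^2=xR/s$. A pair is unshared with probability $\pi$.
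\end{itemize}
By \eqref{eq:range}, $1\le p\le d^2/16$. Put $b=\tau^{-1/2}$ and $\epsilon=a/b$. Then $\epsilon\le\sqrt c\,h/(xs)$ in the first case and $\epsilon\le\sqrt c\,xh/s$ in the second. In both cases
\begin{equation}\label{eq:prior}
\max\{a,\epsilon\}\le\sqrt c,\qquad p\pi a^2\gtrsim R,\qquad a^2N_\tau\le c\log(2x),\qquad p\,\epsilon\,\Prob(\text{unshared})\le\sqrt c\,h/16 .
\end{equation}

Let $\Omega^\star$ have unit diagonal, the value $a$ on the shared pairs, and zeros elsewhere. Call a source $k\ge1$ \emph{small} if $n_k\le\tau$. Each small source activates each unshared pair independently with probability $\epsilon$, and $\Gamma^{(k)}$ equals $b$ on the active pairs and zero elsewhere. For the target and the other sources, $\Gamma^{(k)}=0$.

\paragraph{Membership in the parameter space.} For a pair $e$, let $\mathcal G_e$ be the following event: among the \emph{other} pairs, at most $s/8$ are shared, and each source activates fewer than $h/4$.

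The first requirement fails with probability at most $1/16$, by Markov's inequality in the first case and trivially in the second. For a small source, the number of active pairs is binomial with mean at most $\sqrt c\,h/16$. By Chernoff's bound, it reaches $h/4$ with probability at most $(3\sqrt c/4)^{h/4}\le\exp(-h)$. Since $h\ge4+\log K$, a union bound gives $\Prob(\mathcal G_e)\ge1/2$.

On $\mathcal G_e$, whatever happens at $e$, we have $|\Omega^\star|_0\le d+s/4+2\le s$ and $|\Gamma^{(k)}|_0\le h/2+2\le h$. The supports are disjoint by construction. In the first case $\|\Omega^\star-I\|_2^2\le sa^2\le c$. In the second case the degrees are at most $s/d$, so $\|\Omega^\star-I\|_2^2\le a^2s^2/d^2=Rxs/d^2\le c$. For a small source, $\|\Gamma^{(k)}\|_2^2\le hb^2\le h/n_k\le1/C_0$. Hence
\[
\|\Omega^{(k)}-I\|_2\le\sqrt c+C_0^{-1/2}\qquad\text{for all }k,
\]
and the tuple lies in $\mathcal P(s,h)$ when $c$ is small and $C_0$ is large. Also $|\Gamma^{(k)}|_1\le h/\sqrt{n_k}$.

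\paragraph{The risk at one pair.} Condition on the labels and activations of all pairs other than $e$, in a configuration belonging to $\mathcal G_e$. Given also the label of $e$, the $K+1$ samples are independent. We use the notation of Lemma~\ref{lem:chi}, with $m=n_k$ and with a matrix $\Theta$ that depends on $k$.

If $e$ is shared, then $\Omega^{(0)}_e=a$ and every sample has density $p_a$. If $e$ is unshared, then $\Omega^{(0)}_e=0$, each small source has density $\bar p$, and every other sample has density $p_0$. A small source satisfies $n_kb^2\le1$, and hence $b\le1/4$. By Lemma~\ref{lem:chi} and \eqref{eq:prior}, the divergence between the two joint laws, in either direction, satisfies
\[
\log(1+\chi^2)\le Ca^2\Bigl(n_0+\sum_{k\ge1:\,n_k>\tau}n_k+\sum_{k\ge1:\,n_k\le\tau}\frac{n_k^2}\tau\Bigr)=Ca^2N_\tau\le\log(2x)=\log\frac1{4\pi}.
\]
By Lemma~\ref{lem:twopoint}, the conditional Bayes risk at $e$ is at least $\pi a^2/4$. Each $\mathcal G_e$ implies membership in $\mathcal P(s,h)$. Hence every estimator satisfies
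\[
\sup_{\mathcal P(s,h)}\E\|\widehat\Omega-\Omega^{(0)}\|_\F^2\ge\sum_e\E\bigl[\one_{\mathcal G_e}(\widehat\Omega_e-\Omega^{(0)}_e)^2\bigr]\ge\frac{p\pi a^2}8\gtrsim R,
\]
where the sum is over the $p$ pairs and the expectation in it includes the prior. This proves Lemma~\ref{lem:imitate}.

\paragraph{Proof of Lemma~\ref{lem:own}.} Let $\Omega^\star=I$ and $\Gamma^{(k)}=0$ for $k\ge1$. Take $p=\lfloor d^2/16\rfloor$, $\pi=h/(8d^2)$ and $a^2=c\log(2d^2/h)/n_0$. Independently at each pair, let $\Gamma^{(0)}$ equal $a$ with probability $\pi$ and zero otherwise. Let $\mathcal G_e$ be the event that fewer than $h/4$ of the other pairs are nonzero. Markov's inequality gives $\Prob(\mathcal G_e)\ge1/2$.

On $\mathcal G_e$ we have $|\Gamma^{(0)}|_0\le h$ and $\|\Gamma^{(0)}\|_2^2\le ha^2\le c$, so the tuple lies in $\mathcal P(s,h)$. Lemma~\ref{lem:chi}(a) gives $1+\chi^2\le2d^2/h=1/(4\pi)$. Summing over the pairs as above yields $\Risk\gtrsim p\pi a^2\gtrsim h\log d/n_0$, since $h\le d^{2-\kappa}$. \qed

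\medskip
In both constructions $|\Gamma^{(k)}|_1\lesssim h\sqrt{\log d/n_k}$, and $\|\Omega^{(k)}-I\|_2$ can be made an arbitrarily small constant. This justifies the remark after Theorem~\ref{thm:balanced} about the parameter space of \citet{zmk}.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

For the lower bound, apply \eqref{eq:lowA} with $x=d^\kappa$ and $\tau\to0$. By \eqref{eq:cond}, this gives $\Risk\gtrsim s\log d/N$. Next take $x=1$ and $\tau=h^2N_\star/s^2$. Then $\tau\ge\tau_\star$, so $N_\tau\le N_\star$ and $\Risk\gtrsim\min\{s/N_\star,1\}$. By \eqref{eq:Nstar} and \eqref{eq:cond}, $s/N_\star\le s/N+h/\bar n\le1$. Lemma~\ref{lem:own} supplies the last term.

For the upper bound, project $\widehat\Omega_{\tau_\star}$ onto $\{0\preceq\Theta\preceq MI\}$. The event on which \eqref{eq:tuned} fails then contributes at most $M^2d\delta\lesssim1/N$ to the risk. Under (i), $\Rem\le(K+1)L/N\lesssim sL/N$. Under (ii), $\Rem\le(hL/n_{\min})^2\le hL/n_0$. Under (iii), we use \eqref{eq:wishart}. \qed

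\section{Proof of Theorem~\ref{thm:balanced}}\label{app:balanced}

Put $\nu=1/(n\sqrt K)$, so that $h\nu=\rho s/n_0$. The third term of $\Psi$ equals $h\nu\sqrt\Lambda$ if $\rho\le1$, and $s\Lambda/n_0$ if $\rho>1$. It is at most $1$ by \eqref{eq:cond}.

\subsection{Lower bound}

By Theorem~\ref{thm:general}, only the third term needs proof. We use $N_\tau\le n_0+1/(\nu^2\tau)$.

Suppose that $\rho>1$. Take $x=\min\{\sqrt\rho,d^\kappa\}$ and $\tau=1/(\nu^2n_0)$ in \eqref{eq:lowA}. Then $N_\tau\le2n_0$, $\log(2x)\gtrsim\Lambda$, and
\[
\frac{h^2}{x^2s\tau}=\frac{\rho^2s}{x^2n_0}\ge\frac{\rho s}{n_0}\ge\frac{s\Lambda}{n_0}.
\]
Hence $\Risk\gtrsim s\Lambda/n_0$.

Suppose that $\rho\le1$. If $\rho<h/s$, then $\nu<1/n_0$ and the third term is at most $h\log d/n_0$. Otherwise take $x=\min\{1/\rho,d^\kappa\}\le s/h$ and $\tau=xh/(s\nu\sqrt\Lambda)$ in \eqref{eq:lowB}. Then $xh^2/(s\tau)=h\nu\sqrt\Lambda$, $\log(2x)\gtrsim\Lambda$, and
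\[
xN_\tau\le\frac s{h\nu}\bigl(x\rho+\sqrt\Lambda\bigr)\le\frac{2s\sqrt\Lambda}{h\nu}.
\]
Hence $\Risk\gtrsim h\nu\sqrt\Lambda$.

\subsection{Upper bound}

By \eqref{eq:Nstar}, either $N_\star=N$ or $N_\star\ge\max\{n_0,\,s\sqrt L/(h\nu)\}$. So Theorem~\ref{thm:general} gives the claim if $\Lambda=\log d$. It also does so if $K\le L$, because then $N_\star\ge4N/5$. We may therefore assume that $K>L$ and $\Lambda=1+|\log\rho|$.

\paragraph{A refined screening rule.} Take $\tau=n$, so that $w_k=\alpha_k$ and $N_\tau=N$. We use the notation and the conditioning of Appendix~\ref{app:main}. For a large constant $C_3$, put
\[
z=C_3\sqrt\Lambda,\qquad y_e=\sqrt{n_0}\,|\bar T_e|,\qquad x_e=\max\{2z,\,y_e/2\}.
\]
In place of \eqref{eq:screen}, set $\Osh_e=\bar T_e$ if all four of the following hold, and $\Osh_e=0$ otherwise:
\[
\text{(S1) }|\bar T_e|>2\sigma;\quad\text{(S2) }H_e\le\nu x_e;\quad\text{(S3) }\sqrt{n_0}\,|T^{(0)}_{1,e}-\bar T_e|\le x_e;\quad\text{(S4) }\rho\le1\text{ or }y_e>4z .
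\]
Then apply \eqref{eq:final} and project as in Appendix~\ref{app:general}.

Let $Z_e=\max\{|\zeta_e|/\nu,\ \sqrt{n_0}\,|\xi^{(0)}_{1,e}|\}$. Since $q\lesssim K$ and $N\ge Kn$, Lemmas~\ref{lem:moments} and~\ref{lem:noise} give $\|Z_e\|_{L^j}\lesssim\sqrt j$ for even $j\le q$. Taking $j=2\lceil\Lambda\rceil$ shows that $\Prob(Z_e>z)\le\exp(-2\Lambda)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Z}
\E Z_e\lesssim1,\qquad\E\bigl[(Z_e+Z_e^2)\one\{Z_e>z\}\bigr]\lesssim\exp(-\Lambda)\le\min\{\rho,1/\rho\}.
\end{equation}
We now bound the terms of the sum in \eqref{eq:reduce} on the event $\mathcal E$.

\paragraph{Shared positions.} Let $e\in S$ and $\gamma_e=\sigma+\sqrt{v_e}+|B^{(0)}_e|$. By Lemma~\ref{lem:entry}(a), the error at $e$ is at most $5\gamma_e$ unless $e$ is discarded and $|\bar T_e|>4\gamma_e$. In that case (S1) holds, the error is at most $2y_e/\sqrt{n_0}$, and one of the following occurs.
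\begin{itemize}
\item (S2) fails. Then Lemma~\ref{lem:entry}(a) gives $Z_e\ge H_e/\nu>x_e$.
\item (S3) fails. Then $x_e<Z_e+\sqrt{n_0}\,\gamma_e\le Z_e+y_e/4\le Z_e+x_e/2$.
\item (S4) fails. Then $\rho>1$ and $y_e\le4z$.
\end{itemize}
In the first two cases $Z_e>x_e/2=\max\{z,y_e/4\}$. Therefore
\[
\bigl(\Osh_e-\Omega^\star_e\bigr)^2\lesssim\gamma_e^2+\frac{Z_e^2\one\{Z_e>z\}+\Lambda\one\{\rho>1\}}{n_0}.
\]
By \eqref{eq:Z}, the expected sum of the last term over $S$ is $\lesssim s\rho/n_0=h\nu$ if $\rho\le1$, and $\lesssim s\Lambda/n_0$ if $\rho>1$.

\paragraph{Unshared positions.} Let $e\notin S\cup\mathcal X$, so that $\Omega^{(0)}_e=0$. The error at $e$ is at most $4|B^{(0)}_e|$ unless $e$ is kept and $|\bar T_e|>4|B^{(0)}_e|$. In that case (S3) gives $y_e\le x_e+Z_e+y_e/4$. If $y_e>4z$, then $x_e=y_e/2$, so $Z_e\ge y_e/4>z$ and $x_e\le2Z_e$. If $y_e\le4z$, then $x_e=2z$, and $\rho\le1$ by (S4). Lemma~\ref{lem:entry}(b) and (S2) now give
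\[
\bigl(\Osh_e\bigr)^2\lesssim\bigl(B^{(0)}_e\bigr)^2+v_e+\epsilon_e\sigma^2+\epsilon_e\nu\bigl[(z+Z_e)\one\{\rho\le1\}+Z_e\one\{Z_e>z\}\bigr].
\]
By \eqref{eq:Z} and $\sum_e\epsilon_e\le h$, the expected sum of the last term is $\lesssim h\nu\sqrt\Lambda$ if $\rho\le1$, and $\lesssim h\nu/\rho=s/n_0$ if $\rho>1$.

\paragraph{Conclusion.} The remaining terms sum to $\lesssim s\sigma^2+\|B^{(0)}\|_\F^2+\sum_ev_e$. The failure of $\mathcal E$ or of Theorem~\ref{thm:pilot} contributes $\lesssim1/N$ to the risk. By \eqref{eq:reduce} and Lemma~\ref{lem:bias}, $\Risk\lesssim\Psi+\Rem$. Under \eqref{eq:norem}, the term $\Rem$ is removed exactly as in Appendix~\ref{app:general}. \qed

\end{document}
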